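# Exponential Convergence of the Nosé–Hoover–Langevin Thermostat under Non-Resonance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Nosé–Hoover–Langevin thermostat acts on a Hamiltonian system through one noisy friction variable. Leimkuhler, Noorizadeh and Theil proved that it is ergodic for harmonic potentials with distinct frequencies. We prove exponential convergence in $L^2$ of the canonical measure, for confining potentials satisfying a standard growth condition that allows Lennard-Jones singularities, under either of two assumptions. The first is that the mass-weighted Hessian has distinct nonzero eigenvalues at every critical point. This is generic, and for harmonic potentials it is their assumption. The second is that the constant, mass-weighted skew-symmetric coupling in the thermostat has distinct eigenvalues. This case yields their conjecture on random couplings, with ergodicity understood for almost every initial state. The rate is at least $c\min(\gamma,\gamma^{-1})$, where $\gamma$ is the friction on the thermostat variable and $c>0$ is not explicit. We also give a polynomial potential for which the thermostat is ergodic but has no exponential rate in $L^2$.

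**Keywords** Ergodicity · Spectral gap · Hypoellipticity · Molecular dynamics · Nosé–Hoover–Langevin thermostat

## 1 Introduction

A thermostat modifies the dynamics of a Hamiltonian $H(q,p)=\frac12p^TM^{-1}p+V(q)$, with $q,p\in\mathbb R^n$, so that time averages approach canonical averages:

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau f(q(t),p(t))\,dt=\frac{\int f\,e^{-\beta H}\,dq\,dp}{\int e^{-\beta H}\,dq\,dp}.\tag{1}$$

Ergodicity gives (1). To control the error of a finite simulation one also needs a rate of convergence.

Langevin dynamics applies noise to every momentum, and it converges exponentially for a large class of potentials [11, 19]. The Nosé–Hoover method [12, 20] only rescales the momentum by a deterministic feedback, and it can fail to be ergodic [14]. The Nosé–Hoover–Langevin (NHL) method lies between the two, since its noise enters only the feedback variable. It was proposed by Samoletov, Dettmann and Chaplain [21].

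Leimkuhler, Noorizadeh and Theil [16] added an optional skew-symmetric coupling $S$ to the method. For $S=0$ they proved ergodicity when $V$ is a positive definite quadratic form with distinct frequencies [16, Theorem 3]. They conjectured that a random $S$ makes the condition on the frequencies unnecessary. Later work gave approximate relaxation rates [15], identified the strong noise limit [8] and treated constraints [4]. Exponential convergence has been proved for the related adaptive Langevin dynamics [10, 17], but there the noise again acts on every momentum. We know of no earlier proof of exponential convergence for NHL dynamics, even for one harmonic oscillator.

The difficulty is that NHL dynamics has invariant null sets. A system at rest at a critical point of $V$ stays there. When $S=0$, an unexcited mode of a harmonic system stays unexcited. Hörmander's condition fails on such sets, and one has to show that the process does not linger near them.

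We prove exponential convergence in $L^2$ for the confining potentials of Definition 1 in two cases (Theorem 3):

- $M^{-1}\nabla^2V$ has distinct nonzero eigenvalues at every critical point of $V$, and $S$ is any constant skew-symmetric matrix, possibly zero;
- $S$ is constant and $MS$ has distinct complex eigenvalues.

Under the hypotheses of [16, Theorem 3] we obtain exponential convergence from every initial state in which all modes are excited. The first condition is necessary for harmonic potentials with $S=0$. The second is necessary if one coupling is to work for all potentials.

The proof has two parts. Section 2 shows that slowly decaying solutions would produce a measure, other than a multiple of Lebesgue measure, which is preserved by the conservative flow and scales like Lebesgue measure under dilations of the momentum. Section 3 shows that there is no such measure. The reason is equipartition. The scaling forces the measure to carry the kinetic energy of $n$ degrees of freedom, while an exceptional set has fewer active modes.

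Several tools come from elsewhere. Compactness arguments for time-integrated dissipation are used for degenerate kinetic equations in [6, 9]; see also the space-time Poincaré inequalities of [1]. Hörmander's inequality is used in [5] to obtain bounds uniform in the friction. Our test function at infinity is a bounded version of the corrector of Herzog and Mattingly [11]. The symmetric product of vector fields comes from the control theory of mechanical systems [18]. The doubling estimate in Lemma 3 is the monotonicity argument for stationary varifolds [2, 3].

## 2 Equations of Motion and a Convergence Criterion

Let $M$ be symmetric and positive definite, let $S$ be a constant skew-symmetric matrix, and let $\beta,\mu,\sigma>0$. The dynamics of [16] is

$$\begin{aligned}dq&=M^{-1}p\,dt,\\ dp&=-\big(\nabla V(q)+\xi p+MSp\big)\,dt,\\ d\xi&=\mu^{-1}\big(p^TM^{-1}p-n/\beta\big)\,dt-\tfrac12\mu\beta\sigma^2\xi\,dt+\sigma\,dW.\end{aligned}\tag{2}$$

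We use the growth conditions of [11].

**Definition 1** Let $\Omega\subset\mathbb R^n$ be open and connected. A potential $V\in C^\infty(\Omega)$ is *admissible* if the sets $\{V\le r\}$ are compact subsets of $\Omega$, the function $e^{-\beta V}$ is integrable, and

$$|\nabla V|\to\infty,\qquad |\nabla^2V|/|\nabla V|^2\to0\qquad\text{as }V\to\infty.$$

Throughout, $V$ is admissible, and we add a constant so that $V\ge0$. Take $\sqrt\beta M^{1/2}q$, $\sqrt\beta M^{-1/2}p$ and $\sqrt{\beta\mu}\,\xi$ as new variables. Rename $\beta V$ as $V$ and $M^{1/2}SM^{1/2}$ as $S$. With

$$a=(\beta\mu)^{-1/2},\qquad\gamma=\tfrac12\mu\beta\sigma^2,$$

the equations on $\Gamma=\Omega\times\mathbb R^n\times\mathbb R$ become

$$dq=p\,dt,\quad dp=-(\nabla V+Sp+a\xi p)\,dt,\quad d\xi=\big(a(|p|^2-n)-\gamma\xi\big)dt+\sqrt{2\gamma}\,dW.\tag{3}$$

The new Hessian and coupling are similar to the old matrices $M^{-1}\nabla^2V$ and $MS$. All calculations below use (3).

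Introduce the vector fields

$$X=p\cdot\nabla_q,\qquad Y=-\nabla V\cdot\nabla_p,\qquad Z=-(Sp)\cdot\nabla_p,\qquad D=p\cdot\nabla_p,$$

and put $A=X+Y+Z$. The field $A$ is divergence free and conserves $H$, so its flow is complete. Moreover

$$[D,A]=X-Y,\qquad[D,[D,A]]=X+Y.\tag{4}$$

The generator of (3) is

$$L=\mathcal N+\gamma(\partial_\xi-\xi)\partial_\xi,\qquad\mathcal N=A-a\xi D+a(|p|^2-n)\partial_\xi.$$

Let $E=H+\xi^2/2$, and let $\pi$ be the probability measure with density proportional to $e^{-E}$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $P_t$ for the transition semigroup. Since $\mathcal NE=\operatorname{div}\mathcal N=-an\xi$, the operator $\mathcal N$ is antisymmetric on $C_c^\infty(\Gamma)\subset L^2(\pi)$.

Fix a smooth nonincreasing function $\theta$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The cutoffs $\Theta_j=\theta(E/j)$ have compact support, increase to $1$, and satisfy

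$$|\mathcal N\Theta_j|+|\partial_\xi\Theta_j|\le Cj^{-1/2}.\tag{5}$$

**Lemma 1** *The process does not explode, $\pi$ is invariant, and $C_c^\infty(\Gamma)$ is a core for the generator of $P_t$ on $L^2(\pi)$. Its domain contains every smooth $f$ with $f,\partial_\xi f,Lf\in L^2(\pi)$. If $f$ is in the domain and $u=P_tf$, then*

$$\frac d{dt}\int\varphi u^2d\pi=-\int u^2\,\mathcal N\varphi\,d\pi-2\gamma\int\big(\varphi|\partial_\xi u|^2+u\,\partial_\xi\varphi\,\partial_\xi u\big)d\pi\tag{6}$$

*for $\varphi\in C_c^\infty(\Gamma)$ and for $\varphi\equiv1$.*

*Proof* The function $E$ has compact sublevel sets, and $LE=-an\xi+\gamma(1-\xi^2)$ is bounded above. Hence there is no explosion and the martingale problem is well posed. Also $\int L\varphi\,d\pi=0$ for $\varphi\in C_c^\infty$. By Echeverría's theorem [7, Theorem 4.9.17], these two properties imply that $\pi$ is invariant. Thus $P_t$ is a strongly continuous contraction semigroup on $L^2(\pi)$ whose generator extends $L|_{C_c^\infty}$.

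For the core property it suffices to show that $(1-L)C_c^\infty$ is dense. Let $v$ be orthogonal to this space, so that $(1+\mathcal N-\gamma(\partial_\xi-\xi)\partial_\xi)v=0$ in distributions. Mollification commutes with $\partial_\xi^2$. By Friedrichs' lemma, its commutator with a smooth first order operator tends strongly to zero on $L^2_{\rm loc}$. The mollifications $v_\varepsilon$ therefore solve the same equation up to an error tending to zero in $L^2_{\rm loc}$. Multiply by $\Theta_j^2v_\varepsilon$, integrate, discard the term $\gamma\|\partial_\xi(\Theta_jv_\varepsilon)\|^2$, and let $\varepsilon\to0$. This gives

$$\|\Theta_jv\|^2\le\int\big(|\mathcal N\Theta_j|+\gamma|\partial_\xi\Theta_j|^2\big)v^2d\pi.$$

By (5), $v=0$.

The functions $L\Theta_j$ are uniformly bounded and tend to zero pointwise. So the statement about smooth $f$ follows by approximating $f$ with $\Theta_jf$.

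For $u\in C_c^\infty$, integration by parts shows that $2\int\varphi uLu\,d\pi$ equals the right side of (6). In particular $\gamma\|\partial_\xi u\|^2\le\|u\|\|Lu\|$, so the identity extends to the whole domain. □

**Definition 2** Let $\mathfrak g$ be the smallest Lie algebra of vector fields on $\Omega\times\mathbb R^n$ that contains $X,Y,D$ and is stable under $[Z,\cdot\,]$. Let $U$ be the open set of points at which $\mathfrak g$ spans $\mathbb R^{2n}$. A nonnegative Radon measure $\Lambda$ on $\Omega\times\mathbb R^n$ is *balanced* if

$$\int A\psi\,d\Lambda=0,\qquad\int(D\psi+n\psi)\,d\Lambda=0\qquad\text{for all }\psi\in C_c^\infty.\tag{7}$$

Equations (7) say that $A\Lambda=D\Lambda=0$ in distributions. Equivalently, $\Lambda$ is preserved by the flow of $A$, and the dilation $p\mapsto sp$ multiplies the measure of each set by $s^n$. Lebesgue measure is balanced.

We will often use the following fact. The vector fields annihilating a given distribution form a Lie algebra and a $C^\infty$-module. Where they span the tangent space, the distribution is locally constant.

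We also need Hörmander's theorem and the inequality behind it [13, Theorem 1.1 and (3.4)].

**Theorem 1** (Hörmander) *Let $X_0,X_1$ be smooth real vector fields which, with their iterated brackets, span at every point of an open set. Then $X_1^2+X_0$ is hypoelliptic there. For every compact subset $K$ there are $\delta,C>0$ such that*

$$\|w\|_{H^\delta}\le C\big(|||w|||+|||X_0w|||'\big)$$

*for all smooth $w$ supported in $K$. Here $|||w|||^2=\|w\|_{L^2}^2+\|X_1w\|_{L^2}^2$, and $|||\cdot|||'$ is the dual norm.*

We apply it with $X_0=\partial_t-\mathcal N$ and $X_1=\partial_\xi$. The module generated by these fields and their brackets contains $[X_1,X_0]=aD$, and hence $\partial_t-A$. By (4) it contains $X$, $Y$ and $\partial_t-Z$, and therefore all of $\mathfrak g$. So the spanning condition holds on $\mathbb R\times U\times\mathbb R$.

Adding $\gamma\xi\partial_\xi$ to $X_0$ does not change the module, so $L-\partial_t$ is hypoelliptic on this set. Furthermore, if $w$ is supported in a fixed compact subset of it and $X_0w=f_0+\partial_\xi f_1$, then

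$$\|w\|_{H^\delta}\le C\big(\|w\|_{L^2}+\|\partial_\xi w\|_{L^2}+\|f_0\|_{L^2}+\|f_1\|_{L^2}\big).\tag{8}$$

Friedrichs' lemma extends (8) to all such $w$ for which the right side is finite. The constants do not involve $\gamma$.

**Theorem 2** *Let $V$ be admissible. Suppose that $U\ne\emptyset$ and that every balanced measure is a multiple of Lebesgue measure. Then there is $c>0$, depending only on $V$, $S$ and $a$, such that for all $\gamma>0$, $t\ge0$ and $f\in L^2(\pi)$,*

$$\|P_tf-\pi(f)\|\le2e^{-\lambda t}\|f-\pi(f)\|,\qquad\lambda=\frac{c\gamma}{1+\gamma^2}.\tag{9}$$

*Moreover, let $K\subset U\times\mathbb R$ be compact. For $\zeta\in K$ and $t\ge1$, the law at time $t$ of the process started at $\zeta$ has a density $h_t^\zeta$ with respect to $\pi$, and*

$$\|h_t^\zeta-1\|\le C_{K,\gamma}\,e^{-\lambda t}.\tag{10}$$

*Proof* We claim that there is an integer $k\ge1$ such that

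$$(1+\gamma^2)\int_0^k\|\partial_\xi P_tf\|^2dt\ge\frac1k\|f\|^2\tag{11}$$

for all $\gamma>0$ and all $f$ of mean zero in the domain of $L$. Given (11), identity (6) with $\varphi=1$ shows that $P_k$ has norm at most $\exp(-\gamma/(k(1+\gamma^2)))$ on functions of mean zero. Iteration gives (9) with $c=k^{-2}$ and prefactor $e^{1/2}<2$.

Suppose that the claim is false. For every $k$ there are then a friction $\gamma_k$ and a corresponding solution $u_k(t)$, of mean zero, with $\|u_k(0)\|=1$ and

$$(1+\gamma_k^2)\int_0^k\|\partial_\xi u_k\|^2dt\le\frac1k,\qquad1-\frac1k\le\|u_k(t)\|^2\le1\quad(0\le t\le k).\tag{12}$$

The second statement follows from the first by (6).

*Step 1: removing the mass from a ball.* Choose open balls $O'\Subset O\subset U\times\mathbb R$. For $\chi\in C_c^\infty((0,\infty)\times O)$,

$$X_0(\chi u_k)=(X_0\chi)u_k-(\partial_\xi\chi+\xi\chi)\gamma_k\partial_\xi u_k+\partial_\xi(\chi\gamma_k\partial_\xi u_k).$$

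By (8), (12) and Rellich's theorem, a subsequence of $u_k$ converges in $L^2_{\rm loc}((0,\infty)\times O)$. By (12), the limit is annihilated by $X_0$ and $X_1$. It is therefore a constant $\alpha$.

Put $v_k=(u_k-\alpha)/\sqrt{1+\alpha^2}$. This is again a solution. Since $u_k$ has mean zero, $v_k$ also satisfies (12). By a diagonal argument we can choose $T_k\le k$ with $T_k\to\infty$ and $\int_1^{T_k}\int_{O'}v_k^2\,d\pi\,dt\le1$. Define

$$\nu_k=\Big(\frac1{T_k}\int_0^{T_k}v_k(t)^2dt\Big)\pi.$$

Then

$$\nu_k(\Gamma)\to1,\qquad\nu_k(O')\le2/T_k\to0.\tag{13}$$

*Step 2: two properties of $\nu_k$.* Average (6) over $[0,T_k]$, and use (12) and the Cauchy–Schwarz inequality. For $\varphi\in C_c^\infty(\Gamma)$ this gives

$$\Big|\int\mathcal N\varphi\,d\nu_k\Big|\le\varepsilon_k\big(\|\varphi\|_\infty+\|\partial_\xi\varphi\|_\infty\big),\qquad\varepsilon_k=\frac3{T_k}+\frac2{\sqrt{kT_k}}\to0.\tag{14}$$

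The estimate extends to smooth $\varphi$ for which $\varphi$ and $\partial_\xi\varphi$ are bounded and $\mathcal N\varphi$ has a $\nu_k$-integrable lower bound. To see this, apply it to $\Theta_j\varphi$ and use (5) and monotone convergence.

Let $g$ be the standard Gaussian measure in $\xi$, and let $\bar v_k=\int v_k\,dg$. The Gaussian Poincaré inequality gives $\|v_k^2-\bar v_k^2\|_{L^1(\pi)}\le2\|\partial_\xi v_k\|$. Hence there are measures $m_k$ on $\Omega\times\mathbb R^n$, of mass at most one, such that

$$\|\nu_k-m_k\otimes g\|_{TV}\to0.\tag{15}$$

*Step 3: tightness.* By (15), the variable $\xi$ is tight under $\nu_k$. Put $h=(1+\xi^2)^{-1}$. Since $\mathcal N\arctan\xi=a(|p|^2-n)h$, estimate (14) gives

$$\sup_k\int h|p|^2d\nu_k<\infty.\tag{16}$$

Thus $p$ is tight as well. To treat $q$, let $\kappa\ge1$ and set

$$w=(\kappa^2+|\nabla V|^2)^{1/2},\qquad b=\frac{\nabla V}w,\qquad s=p\cdot b,\qquad\varphi=\frac hw\arctan s.$$

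Admissibility implies that $\delta_\kappa=\sup_\Omega|\nabla^2V|/w^2$ tends to zero as $\kappa\to\infty$. We have $|\nabla(w^{-1})|\le\delta_\kappa$, $w^{-1}|\nabla b|\le2\delta_\kappa$, $|h'|\le h$ and $|\xi|h\le1$. Consequently

$$Y\varphi=-\frac{h|b|^2}{1+s^2},\qquad|X\varphi|\le C\delta_\kappa h(1+|p|^2),$$

$$|Z\varphi|+|\xi D\varphi|+\big|(|p|^2-n)\partial_\xi\varphi\big|\le\frac C\kappa(1+h|p|^2),$$

with $C$ independent of $\kappa$. Since $|s|\le|p|$, estimates (14) and (16) yield

$$\limsup_{k\to\infty}\int\frac{h|b|^2}{1+|p|^2}\,d\nu_k\le C(\delta_\kappa+\kappa^{-1}).$$

Now $|b|^2\ge\frac12$ outside the compact set $\{|\nabla V|\le\kappa\}\subset\Omega$. As $p$ and $\xi$ are tight, so is $q$.

*Step 4: the limit.* Along a further subsequence, $\nu_k$ converges weakly to a probability measure $\nu$ on $\Gamma$. By (13)–(15),

$$\nu(O')=0,\qquad\nu=m\otimes g,\qquad\int\mathcal N\varphi\,d\nu=0\quad(\varphi\in C_c^\infty).$$

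Take $\varphi=\psi(q,p)\chi(\xi)$ and use $\int\chi'dg=\int\xi\chi\,dg$. Then

$$\int\chi\,dg\int A\psi\,dm=a\int\xi\chi\,dg\int\big(D\psi+(n-|p|^2)\psi\big)dm.$$

Choosing $\chi$ even and then odd shows that both integrals against $m$ vanish. Replacing $\psi$ by $e^H\psi$, we find that $e^Hm$ is balanced. By hypothesis it is a multiple of Lebesgue measure, so $\nu=\pi$. This contradicts $\nu(O')=0$, and (9) is proved.

*Step 5: deterministic initial states.* For $f\in L^2(\pi)$, hypoellipticity shows that $(t,\zeta)\mapsto P_tf(\zeta)$ has a smooth version on $(0,\infty)\times U\times\mathbb R$. By the closed graph theorem, this version satisfies $\sup_K|P_1f|\le C_{K,\gamma}\|f\|$.

For $f\in C_c(\Gamma)$, the expectation defining $P_tf(\zeta)$ is continuous in $(t,\zeta)$, because solutions do not explode and depend continuously on their initial data. It therefore agrees everywhere with the smooth version. By Riesz representation, $h_1^\zeta$ exists and $\|h_1^\zeta\|\le C_{K,\gamma}$. Finally $h_t^\zeta=P_{t-1}^*h_1^\zeta$, and the adjoint semigroup also obeys (9). This proves (10). □

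## 3 Non-Resonance and Exponential Convergence

We state the main result in the original variables.

**Theorem 3** *Let $V$ be admissible, let $S$ be constant and skew-symmetric, and assume one of the following.*

*(a) At every critical point of $V$, the eigenvalues of $M^{-1}\nabla^2V$ are distinct and nonzero.*

*(b) The $n$ complex eigenvalues of $MS$ are distinct.*

*Then $U\neq\emptyset$, and the process (2) satisfies (9) and (10) with $\gamma=\frac12\mu\beta\sigma^2$ and a constant $c>0$ independent of $\sigma$.*

*If $V$ is also real analytic, then $U$ has full measure. If $V=\frac12q^TBq$ and (a) holds, then $U$ contains every $(q,p)$ at which all normal modes have positive energy.*

By (9) and Birkhoff's theorem, (1) holds almost surely, for each bounded observable, from almost every initial state. By (10) it holds from every initial state in $U\times\mathbb R$. This contains the ergodicity statement of [16, Theorem 3]. In the stationary process, (9) also bounds the mean square error of the time average over $[0,\tau]$ by $4\|f-\pi(f)\|^2/(\lambda\tau)$.

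**Corollary 1** *Let $S=G-G^T$, where $G$ has independent standard Gaussian entries. Almost surely, the process (2) is ergodic and satisfies (9) for every admissible $V$. In particular this holds for every positive definite quadratic $V$, resonant or not.*

*Proof* The discriminant of the characteristic polynomial of $MS$ is a polynomial in $S$. It is not identically zero, since $M^{1/2}SM^{1/2}$ ranges over all skew-symmetric matrices. So (b) holds almost surely. □

This proves Conjecture 1 of [16], subject to two points of interpretation. First, the conjecture is printed with $SM$, while the equations of motion in [16] have $MS$. We use $MS$, the order that preserves the canonical measure for general $M$. Second, ergodicity is meant for almost every initial state, with an exceptional set that depends on $S$. For example, if $M=B=\mathrm{Id}$ and $n\ge3$, every $S$-invariant plane $W$ gives an invariant null set $W\times W\times\mathbb R$.

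Both conditions are sharp in the sense stated in the introduction. For linearly independent $v_1,v_2\in\mathbb C^n$, put

$$J=(v_1^Tq)(v_2^Tp)-(v_2^Tq)(v_1^Tp).$$

This polynomial is nonzero almost everywhere and odd in $p$, so $f=J/|J|$ has mean zero.

- Let $S=0$ and $V=\frac12q^TBq$, and let $v_1,v_2$ be eigenvectors of $B$ with the same eigenvalue. Then $\dot J=-a\xi J$, so $P_tf=f$ and the process is not ergodic. The failure of ergodicity under resonance was noted in [16].
- Let $S$ have a repeated eigenvalue $i\omega$, with $v_j^TS=i\omega v_j^T$ for $j=1,2$, and take $V=|q|^2/2$. Then $\dot J=-(a\xi+i\omega)J$, so $P_tf=e^{-i\omega t}f$ and (9) fails.

The proof of Theorem 3 rests on three lemmas. Let $\mathcal G$ be the smallest linear space of vector fields on $\Omega$ that contains $\nabla V$ and is closed under $G\mapsto SG$ and under the symmetric product

$$\langle G:G'\rangle=(G\cdot\nabla)G'+(G'\cdot\nabla)G.$$

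Let $R\subset\Omega$ be the open set where $\mathcal G$ spans $\mathbb R^n$. For a balanced measure $\Lambda$, define a measure $\rho$ on $\Omega$ and a positive semidefinite matrix function $\Sigma$ by

$$\rho(dq)=\int e^{-|p|^2/2}\Lambda(dq,dp),\qquad\Sigma(q)\rho(dq)=\int pp^Te^{-|p|^2/2}\Lambda(dq,dp).$$

These measures are locally finite by the scaling of $\Lambda$. Scaling also shows that the projection of $\operatorname{supp}\Lambda$ to $\Omega$ is $\operatorname{supp}\rho$, and that

$$q\in\operatorname{supp}\rho\iff(q,0)\in\operatorname{supp}\Lambda.\tag{17}$$

**Lemma 2** *We have $R\times\mathbb R^n\subset U$. Every balanced measure $\Lambda$ has the following properties.*

*(i) It is preserved by the local flows of $G\cdot\nabla_p$ for $G\in\mathcal G$, and of $(Qp)\cdot\nabla_q$ for $Q$ in the algebra $\mathbb R[S]$ of polynomials in $S$.*

*(ii) For each ball $\mathbb B\subset\Omega$, it has a single constant density on $(R\cap\mathbb B)\times\mathbb R^n$.*

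*(iii) For $G\in\mathcal G$ and $\Xi\in C_c^\infty(\Omega;\mathbb R^n)$,*

$$\operatorname{tr}\Sigma=n\ \text{ and }\ \Sigma G=G\quad\rho\text{-a.e.},\qquad\int\Sigma:\nabla\Xi\,d\rho=0.\tag{18}$$

*Proof* Write $G^v=G\cdot\nabla_p$. Direct calculation gives

$$[G^v,X]=G\cdot\nabla_q-((p\cdot\nabla)G)\cdot\nabla_p,\qquad[G'^v,[G^v,X]]=-\langle G:G'\rangle^v,$$

$$[Z,G^v]=(SG)^v,\qquad[Z,(Qp)\cdot\nabla_q]=-(QSp)\cdot\nabla_q.$$

Hence the fields in (i) belong to $\mathfrak g$. Over $R$, the fields $G^v$ and $[G^v,X]$ span $\mathbb R^{2n}$, so $R\times\mathbb R^n\subset U$.

By (4), $\Lambda$ is annihilated by $X,Y,Z,D$, and so by $\mathfrak g$. The fields in (i) are divergence free, which proves (i).

It also follows that $\Lambda$ has a locally constant density on $R\times\mathbb R^n$. This density does not depend on $p$. If $q,q'\in R\cap\mathbb B$, the flow of $X$ carries $(q,q'-q)$ to $(q',q'-q)$ without leaving $\mathbb B\times\mathbb R^n$. It preserves both $\Lambda$ and Lebesgue measure, so the densities over $q$ and $q'$ agree. This proves (ii).

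For (iii), test the equations $D\Lambda=0$, $G^v\Lambda=0$ and $X\Lambda=0$ against

$$\chi(q)e^{-|p|^2/2},\qquad\chi(q)p_ie^{-|p|^2/2},\qquad(\Xi(q)\cdot p)e^{-|p|^2/2}$$

respectively, where $\chi\in C_c^\infty(\Omega)$. These test functions are allowed because $\Lambda$ has polynomial growth in $p$. □

**Lemma 3** *Let $q_*$ be a critical point at which $\nabla^2V$ has distinct nonzero eigenvalues. Then $q_*$ lies in the closure of $R$. If $\Lambda$ is balanced and $q_*\in\operatorname{supp}\rho$, then $\rho(R\cap\mathbb B)>0$ for every ball $\mathbb B\subset\Omega$ centred at $q_*$.*

*Proof* Choose orthonormal coordinates in which $q_*=0$ and $B=\nabla^2V(0)$ is diagonal. Write $\mathbb B_r=\{|q|<r\}$. The fields $G^{(1)}=\nabla V$ and $G^{(k+1)}=\frac12\langle G^{(k)}:\nabla V\rangle$ satisfy $G^{(k)}(q)=B^kq+O(|q|^2)$. As in [16], inverting a Vandermonde matrix separates the modes. It gives fields $G_j\in\mathcal G$ with

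$$G_j(q)=q_je_j+O(|q|^2),\qquad j=1,\dots,n.\tag{19}$$

If $q\in\mathbb B_r$ and $|q_j|>r^{3/2}$, then $G_j(q)/q_j=e_j+O(r^{1/2})$. For small $r$ it follows that

$$\{q\in\mathbb B_r:\ |q_j|>r^{3/2}\text{ for all }j\}\subset R.\tag{20}$$

This proves the first assertion. By (18) we have $|\Sigma|\le n$ and $\Sigma G_j=G_j$, so also

$$\Sigma_{jj}=1+O(r^{1/2})\qquad\rho\text{-a.e. on }\{q\in\mathbb B_r:\ |q_j|>r^{3/2}\}.\tag{21}$$

We next prove a doubling estimate. Put $\theta_r(q)=\theta(|q|/r)$ and $\Phi(r)=\int\theta_r\,d\rho$. Then $\Phi(r)>0$, since $0\in\operatorname{supp}\rho$. Summing (19) over $j$ gives $\Sigma q=q+O(|q|^2)$. Hence $q\cdot\Sigma q\ge|q|^2/2$ for $\rho$-almost every $q$ near $0$. Taking $\Xi=\theta_rq$ in (18), we obtain for small $r$

$$n\Phi(r)=-\int\theta'(|q|/r)\frac{q\cdot\Sigma q}{r|q|}\,d\rho\ge\frac r2\,\Phi'(r).$$

Therefore

$$\rho(\mathbb B_r)\le\Phi(2r)\le4^n\Phi(r).\tag{22}$$

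Now let $\ell=r^{3/2}$ and take $\Xi=\ell\arctan(q_j/\ell)\,\theta_re_j$ in (18). This gives

$$\int\frac{\theta_r\Sigma_{jj}}{1+q_j^2/\ell^2}\,d\rho=-\int\ell\arctan(q_j/\ell)\,(\Sigma\nabla\theta_r)_j\,d\rho\le C\frac\ell r\,\rho(\mathbb B_r).$$

By (22),

$$\int_{\{|q_j|\le\ell\}}\theta_r\Sigma_{jj}\,d\rho\le Cr^{1/2}\Phi(r).\tag{23}$$

Suppose that $\rho(R\cap\mathbb B)=0$, and take $r$ small. By (20), at $\rho$-almost every point of $\mathbb B_r$ at most $n-1$ coordinates exceed $\ell$ in modulus. Combining $\operatorname{tr}\Sigma=n$ with (21) and (23) gives

$$n\Phi(r)=\sum_j\int\theta_r\Sigma_{jj}\,d\rho\le\big(n-1+Cr^{1/2}\big)\Phi(r).$$

This is impossible for small $r$. □

**Lemma 4** *If $S$ has distinct eigenvalues, then $R\ne\emptyset$, and $\operatorname{supp}\rho=\Omega$ for every nonzero balanced measure.*

*Proof* Write $\mathbb R^n$ as an orthogonal sum of minimal $S$-invariant subspaces $W_j$. These are planes, together with one line if $n$ is odd. Since the eigenvalues are distinct, the orthogonal projections $\Pi_j$ onto them belong to $\mathbb R[S]$.

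For a set $I$ of indices, let $W_I=\bigoplus_{j\in I}W_j$, with projection $\Pi_I$. For a vector $v$, let $I(v)=\{j:\Pi_jv\ne0\}$. Then

$$\mathbb R[S]\,v=W_{I(v)}.\tag{24}$$

We first show that each connected component $\mathcal C$ of a slice $\Omega\cap(q_0+W_I)$ contains a point $q_1$ with

$$\Pi_j\nabla V(q_1)\ne0\qquad\text{for all }j\in I.\tag{25}$$

The restriction of $V$ to $\mathcal C$ has compact sublevel sets. For small $v\in W_I$, the function $V(q)-v\cdot q$ therefore attains its minimum over $\{q\in\mathcal C:V\le\min_{\mathcal C}V+1\}$ at a point interior to this set relative to the slice. There $\Pi_I\nabla V=v$, and we may choose $v$ with $I(v)=I$. When $I$ is the set of all indices, (24) and (25) give $q_1\in R$. Hence $R\ne\emptyset$.

Let $\Lambda\ne0$ be balanced. By scaling, it gives no mass to $\{p=0\}$. So for some nonempty $I$, its restriction $\Lambda_I$ to $\{I(p)=I\}$ is nonzero. Choose $(q_0,p_0)\in\operatorname{supp}\Lambda_I$ with $I(p_0)=I$. Let $\mathcal C$ be the component of $q_0$ in $\Omega\cap(q_0+W_I)$. The local flows of the fields $(Qp)\cdot\nabla_q$ leave $p$ fixed, so they preserve $\Lambda_I$. By (24),

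$$\mathcal C\times\{p_0\}\subset\operatorname{supp}\Lambda_I.\tag{26}$$

Choose $q_1\in\mathcal C$ satisfying (25), and a neighbourhood $O\subset\Omega$ of $q_1$ on which (25) persists. The restriction $\Lambda'$ of $\Lambda$ to $O\times W_I$ is nonzero by (26). The set $O\times W_I$ is invariant under dilations of $p$ and under the flows of $(Q\Pi_I\nabla V)\cdot\nabla_p$, for $Q\in\mathbb R[S]$. So these fields and $D$ annihilate $\Lambda'$.

By (24), the vectors $Q\Pi_I\nabla V$ span $W_I$ at each point of $O$. Thus $e\cdot\nabla_p\Lambda'=0$ on $O\times\mathbb R^n$ for every $e\in W_I$. Test this equation against $(e\cdot p)\psi$ and sum over an orthonormal basis of $W_I$. Since $p\in W_I$ almost everywhere for $\Lambda'$, we get

$$\int\big(D\psi+(\dim W_I)\psi\big)d\Lambda'=0,\qquad\psi\in C_c^\infty(O\times\mathbb R^n).$$

The equation $D\Lambda'=0$ is the same identity with $n$ in place of $\dim W_I$. As $\Lambda'\neq0$, we conclude that $W_I=\mathbb R^n$. Then $\mathcal C=\Omega$, and (26) completes the proof. □

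*Proof of Theorem 3* In case (a), Lemma 3 applied at a minimum of $V$ gives $R\ne\emptyset$. In case (b), Lemma 4 does so. Hence $U\ne\emptyset$. We now verify the other hypothesis of Theorem 2.

Suppose that a balanced measure $\Lambda$ is not a multiple of Lebesgue measure. Then the ratio $\Lambda(O)/|O|$ takes two different values on relatively compact open sets $O$. Choose $\alpha$ strictly between them, such that the density of the absolutely continuous part of $\Lambda$ equals $\alpha$ only on a Lebesgue null set. This excludes only countably many values.

Let $\Lambda_+$ and $\Lambda_-$ be the positive and negative parts of $\Lambda-\alpha\,dq\,dp$. They are nonzero and mutually singular, and their sum gives positive mass to every nonempty open set. Both are balanced, because the Jordan decomposition commutes with the flow of $A$ and with dilations.

Let $\rho_\pm$ be the associated measures on $\Omega$, and let $F_\pm=\operatorname{supp}\rho_\pm$. These sets are nonempty and closed in $\Omega$, and they cover $\Omega$. Since $\Omega$ is connected, $F_+\cap F_-\ne\emptyset$.

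We claim that some ball $\mathbb B\subset\Omega$ satisfies both $\rho_+(R\cap\mathbb B)>0$ and $\rho_-(R\cap\mathbb B)>0$. In case (b), any ball contained in $R$ will do, by Lemma 4.

In case (a), let $q_*$ minimize $V$ over $F_+\cap F_-$. By (17), the trajectory $(q(t),p(t))$ of $A$ starting at $(q_*,0)$ lies in the supports of both $\Lambda_+$ and $\Lambda_-$. So $q(t)\in F_+\cap F_-$, while conservation of energy gives

$$V(q(t))=V(q_*)-\tfrac12|p(t)|^2.$$

Minimality forces $p(t)\equiv0$, and hence $\nabla V(q_*)=0$. Lemma 3, applied to $\Lambda_+$ and to $\Lambda_-$, proves the claim.

By Lemma 2(ii), both measures now have positive constant densities on $(R\cap\mathbb B)\times\mathbb R^n$. This contradicts their mutual singularity. Theorem 2 therefore applies and gives (9) and (10).

If $V$ is analytic, choose $n$ fields in $\mathcal G$ that are independent at one point. Their determinant is analytic and not identically zero. So $R$, and hence $U$, has full measure.

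If $V$ is quadratic and (a) holds, then (19) has no remainder. Thus $\mathfrak g$ contains $q_j\partial_{p_j}$. Two brackets with $X$ give $q_j\partial_{q_j}-p_j\partial_{p_j}$ and a nonzero multiple of $p_j\partial_{q_j}$. These three fields span the $(q_j,p_j)$-plane wherever $(q_j,p_j)\ne0$. □

## 4 Examples

### 4.1 Anharmonic Systems

*One degree of freedom.* When $n=1$, the matrix $S=0$ satisfies (b). So (9) holds for every admissible potential, including multiple wells and degenerate critical points.

*Generic potentials.* Let $V$ be admissible, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near its critical set. Consider

$$V+\chi\,\big(b\cdot q+\tfrac12q^TQq\big),$$

with $b\in\mathbb R^n$ and $Q$ symmetric. This potential is admissible. For small $(b,Q)$, all its critical points lie in the interior of $\{\chi=1\}$. If (a) then fails, there are a point $q$ and a symmetric matrix $B$ with a zero or repeated eigenvalue such that

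$$Q=B-\nabla^2V(q),\qquad b=-\nabla V(q)-Qq.$$

Such pairs $(q,B)$ form a null set, and $(q,B)\mapsto(b,Q)$ is a smooth map between spaces of equal dimension. Hence (a) holds for almost every small $(b,Q)$.

*Fermi–Pasta–Ulam chains.* Let $M$ be diagonal, let $q_0=q_{n+1}=0$, and let

$$V=\sum_{i=0}^n\Big(\frac{k_i}2(q_{i+1}-q_i)^2+\frac{l_i}4(q_{i+1}-q_i)^4\Big),\qquad k_i,l_i>0.$$

Then $|\nabla V|\ge C^{-1}|q|^3$ and $|\nabla^2V|\le C(1+|q|^2)$. So $V$ is admissible and its only critical point is $0$. There $M^{-1/2}\nabla^2VM^{-1/2}$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. Such a matrix has distinct eigenvalues. Thus (a) holds for chains of any length and with any masses.

*Lennard-Jones clusters.* Any number of Lennard-Jones particles in a harmonic trap in $\mathbb R^d$, $d\ge2$, has an admissible potential [11, Example 4.4]. So (9) holds for every coupling satisfying (b), however small its norm.

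### 4.2 Ergodicity without an Exponential Rate

For harmonic potentials with $S=0$, the results above show that ergodicity and (9) are equivalent. For anharmonic potentials they are not.

**Proposition 1** *In (3), let $n=3$, $S=0$, $q=(x,y,z)$ and*

$$V=\tfrac12(x^2+y^2)+(1+x^2)z^4.$$

*This potential is admissible. For all $a,\gamma>0$ the measure $\pi$ is ergodic, but $P_t$ has norm one on the functions of mean zero in $L^2(\pi)$ for every $t$.*

*Proof* We have $\nabla V=(x(1+2z^4),\,y,\,4(1+x^2)z^3)$. It follows that $|\nabla V|\to\infty$ and $|\nabla^2V|\le C(1+|\nabla V|^{4/3})$, so $V$ is admissible.

Since $\langle\nabla f:\nabla f'\rangle=\nabla(\nabla f\cdot\nabla f')$, the space $\mathcal G$ contains the gradients of $V$ and of

$$V_1=|\nabla V|^2-2V=2(x^2-1)z^4+O(z^6),\qquad V_2=\nabla V\cdot\nabla V_1=4x^2z^4+O(z^6).$$

The polynomials $V_1,V_2$ do not depend on $y$, and their Jacobian in $(x,z)$ is $64xz^7+O(z^9)$. As $\partial_yV=y$, the set $R$ has full measure.

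Let $f$ be the indicator of an invariant set. Then (6) gives $\partial_\xi f=0$, and $Lf=0$ gives $Af=Df=0$. So $f\,dq\,dp$ is balanced. By Lemma 2(ii), $f$ is constant almost everywhere. This proves ergodicity.

Now put $J=xp_y-yp_x$, $u=z/\varepsilon$ and $v=p_z/\varepsilon^2$. Along solutions,

$$\dot u=\varepsilon v,\qquad\dot v=-a\xi v-4\varepsilon(1+x^2)u^3,\qquad\dot J=-a\xi J+2\varepsilon^4xyu^4.$$

Take $\chi\in C_c^\infty((-1,1))$ equal to $1$ near $0$. For $\eta>0$ define the smooth function

$$F=\chi(u)\,\chi(v/J)\,\big(1-\chi(J/\eta)\big).$$

It is supported in $\{|u|\le1,\ |v|\le|J|\}$, and

$$LF=a\xi\,\chi(u)\,\chi(v/J)\,\frac J\eta\,\chi'(J/\eta)+\varepsilon\,r_\varepsilon.$$

For fixed $\eta$ and $\varepsilon\le1$, the remainder $r_\varepsilon$ is supported in the same set and is bounded by a fixed polynomial in $|x|,|y|,|J|$. By Lemma 1, $F$ is in the domain of $L$.

We have $dz\,dp_z=\varepsilon^3du\,dv$. The density of $\pi$ is bounded by a constant multiple of the standard Gaussian density in $(x,y,p_x,p_y,\xi)$, and tends to that multiple as $\varepsilon\to0$. The integral over $v$ contributes a factor $|J|$. Dominated convergence therefore gives, for all small $\eta$,

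$$\lim_{\varepsilon\to0}\varepsilon^{-3}\|LF\|^2\le C\eta,\qquad\lim_{\varepsilon\to0}\varepsilon^{-3}\|F\|^2\ge C^{-1},\qquad\pi(F)^2=O(\varepsilon^6),$$

with $C$ independent of $\eta$. Hence $\|LF\|/\|F-\pi(F)\|$ can be made arbitrarily small. Since $\|P_tF-F\|\le t\|LF\|$, the assertion follows. □

### 4.3 Strong Noise

For every admissible $V$, the order $\gamma^{-1}$ in (9) cannot be improved as $\gamma\to\infty$. Choose $\chi\in C_c^\infty(\mathbb R)$ such that $\psi=\chi(H)$ is not constant, and set $f=\psi-a\gamma^{-1}\xi D\psi$. Then

$$Lf=-a\gamma^{-1}\mathcal N(\xi D\psi),\qquad\|f-\pi(f)\|\ge\|\psi-\pi(\psi)\|>0.$$

So $\|P_tf-f\|\le Ct/\gamma$. It follows that $P_t$ has norm at least $\frac12$ on functions of mean zero for $t\le c'\gamma$, with $c'>0$ independent of $\gamma$.

## 5 Conclusion

For admissible potentials, NHL dynamics converges exponentially in $L^2$ if every critical point is nondegenerate and non-resonant, or if the constant coupling $MS$ has distinct eigenvalues. The first case extends the ergodic theorem of [16] to generic anharmonic potentials and supplies a rate. The second covers all admissible potentials, and gives the conjecture of [16] in the sense explained after Corollary 1. Proposition 1 shows that ergodicity alone would not give such a rate.

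The constant $c$ comes from a compactness argument. We have no estimate of its dependence on the dimension, the thermostat mass or the spacing of the eigenvalues. We have shown that the dependence on $\gamma$ is sharp only for large $\gamma$, and we have not characterized the anharmonic potentials for which (9) holds when $S=0$.
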